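\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Error Exponents for Community Detection\\ in the Stochastic Block Model at Linear Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest achievable probability of misclassifying more than $\delta n$ of the $n$ vertices in the Stochastic Block Model. The tolerance $\delta$ and the number of communities are fixed. The edge probabilities $q<p\le 1/2$ are known, $p/q$ is bounded, and $nI\to\infty$, where $I$ is the R\'enyi divergence of order $1/2$ between the two edge distributions. We characterize the optimal error exponent up to $o(n^2I)$. For every $\epsilon>0$, a deterministic polynomial-time algorithm attains it up to $\epsilon n^2I$.

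For two communities of unknown sizes, we compute the exponent in closed form when $\delta$ is small, and find that maximum likelihood does not attain it. If in addition $p/q\to1$, maximum likelihood is exponentially suboptimal for every $\delta\in(0,1/2)$. In that regime the optimal exponent is asymptotic to $(2\delta-\delta^2)n^2I/4$ for $\delta\le 6/23$, and this formula fails for every $\delta>2/5$. In the weak recovery limit, $n\to\infty$ and then $\delta\uparrow1/2$, the optimal failure probability is
\[
\exp\big(-(1+o(1))\,n^2I/6\big),
\]
against $\exp(-(1+o(1))\,n^2I/8)$ for maximum likelihood. The constant $1/6$ comes from a topological obstruction: the network may look like a geometric graph on a circle.
\end{abstract}

\section{Introduction}

A guarantee for a clustering algorithm involves two numbers: how many vertices may be misclassified, and how likely the algorithm is to exceed this tolerance. For the Stochastic Block Model (SBM), Yun and Proutiere \cite{yp14} asked which tolerances $s$ can be met with high probability, and whether efficient algorithms meet all of them. That question is now well understood when the signal-to-noise ratio diverges. This paper is about the second number. We fix $s=\delta n$ and ask how small the failure probability can be. The answer distinguishes between algorithms that the first question treats as equally good, and the best of them is not maximum likelihood.

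The vertex set is $V=\{1,\dots,n\}$, and the $K$ communities are described by a labeling $x\in\{1,\dots,K\}^V$, with $K$ fixed. Under the law $P_x$, the edges are independent. The pair $uv$ is an edge with probability $p$ if $x_u=x_v$, and with probability $q$ otherwise. The labeling belongs to a known set $\cX$, which consists of all labelings whose vector of community sizes lies in a given list. Thus the sizes may be known, unknown, or partly known. We write $\err(z,x)$ for the number of vertices on which $z$ and $x$ differ, minimized over the permutations of the labels. The \emph{failure probability} of an algorithm with output $\hat x$ is
\[
\max_{x\in\cX}P_x\{\err(\hat x,x)>\delta n\}.
\]
Define
\[
\varphi(t)=-\log\big(p^tq^{1-t}+(1-p)^t(1-q)^{1-t}\big),\qquad I=2\varphi(1/2),\qquad \varphi^\star=\max_{0\le t\le1}\varphi(t).
\]
Throughout the paper we assume that, for some constant $\kappa$,
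\begin{equation}\label{eq:A}
0<q<p\le\min(1/2,\kappa q)\qquad\text{and}\qquad nI\to\infty .
\end{equation}
Here $I$ is of order $(p-q)^2/p$. So \eqref{eq:A} covers dense graphs as well as degrees that diverge arbitrarily slowly. Our exponents are on the scale $n^2I$, which is much larger than $n$. They are therefore unchanged if the maximum over $\cX$ is replaced by the average.

We show that the optimal exponent is the value of an extremal problem about sets of labelings, and that polynomial-time algorithms approach it arbitrarily closely (Theorem~\ref{thm:general}). Most of the paper is devoted to this extremal problem for two communities of unknown sizes. For small $\delta$ its value is, to first order,
\begin{equation}\label{eq:small}
n^2\Big(\delta(1-\delta)\varphi(1/2)+\frac{\delta^2}{2}\varphi^\star\Big),
\end{equation}
whereas maximum likelihood achieves only the first term (Theorem~\ref{thm:small}).

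The gap has a simple explanation. Suppose that slightly more than $\delta n$ vertices split clearly into two groups, but that their edges to the other vertices do not reveal which group belongs to which community. Maximum likelihood picks one of the two answers, and may get all these vertices wrong. An algorithm that hedges gets half of them wrong in either case, and stays within the tolerance. To defeat it, the noise must also erase the structure inside the set. This costs the second term of \eqref{eq:small}.

For large $\delta$ a different event becomes more likely. Suppose that the graph is explained equally well by all labelings along a path that leads, a few vertices at a time, from a labeling to the same labeling with its two labels exchanged. Whatever the output, some labeling on this path is nearly uncorrelated with it. When $p/q\to1$, this event has exponent $n^2I/6$. Our main result (Theorem~\ref{thm:weak}) shows that no other obstruction to weak recovery has a smaller exponent.

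We do not obtain a closed form for every $\delta$. When $p/q\to1$, we prove \eqref{eq:small} for $\delta\le6/23$ and disprove it for $\delta>2/5$. For a fixed $\delta\in(6/23,1/2)$ we only have explicit upper and lower bounds, which meet as $\delta\uparrow1/2$. We conjecture that \eqref{eq:small} holds up to $\delta=2/5$ in this regime.

\section{Previous Results}

{\bf Accuracy with High Probability.} The threshold for exact recovery was found in \cite{abh,mns} for two equal communities, and in \cite{as} for the general model. Yun and Proutiere \cite{yp14} gave a sufficient condition for a spectral algorithm to make at most $s=o(n)$ errors. To first order, it compares $\log(n/s)$ with $n(\alpha_1+\alpha_2)\varphi(\alpha_1/(\alpha_1+\alpha_2))$, where $\alpha_1,\alpha_2$ are the two smallest community proportions. The optimal misclassification rate was then determined in \cite{zz,yp16}. Under various assumptions it is attained by penalized likelihood \cite{zz}, by spectral methods with or without refinement \cite{gmzz,yp16,afwz}, by semidefinite programming \cite{fc}, and by variational EM \cite{lwy}. These results concern the expected or the typical number of errors.

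\medskip\noindent
{\bf Exponentially Small Failure Probability.} Gu\'edon and Vershynin \cite{gv} showed that a semidefinite program meets a linear tolerance outside an event of probability $e^{-\Omega(n)}$. The analysis in \cite{zz} bounds the tail of the number of errors by a union bound, and our upper bound for maximum likelihood is the same argument. We are not aware of earlier work that identifies the optimal exponent at linear tolerance. Guarantees against adversarial changes to the graph \cite{lm,hhmrs} are related to Corollary~\ref{cor:miss} below, but concern different perturbations.

\medskip\noindent
{\bf Error Exponents in Other Problems.} The quantity $C(L)$ defined below is a multivariate Chernoff divergence. It is the optimal exponent for excluding one of finitely many hypotheses \cite{mnw}, and the same kind of quantity governs list decoding at zero rate \cite{bli}. Our converse uses the tilting method of \cite{sgb}. In classical parametric estimation, it is known that maximum likelihood need not have optimal large deviations \cite{kk}. In the SBM there are exponentially many hypotheses, and the difficulty is to find the set of hypotheses that determines the exponent.

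\medskip\noindent
{\bf Techniques.} Our algorithm computes a weak regularity decomposition \cite{fk,ccf}, by the boosting method of \cite{ttv} and with the cut norm approximation of \cite{an}. The choice of signs in Lemma~\ref{lem:bang} is the one in Bang's solution of the plank problem \cite{bang}. The proof of Theorem~\ref{thm:weak} also uses Maurey's sampling argument.

\section{The Hedged Partition Algorithm and Its Performance}

Let $A$ be the adjacency matrix, and set
\[
\theta=\log\frac{p(1-q)}{q(1-p)},\qquad \tau=\frac1\theta\log\frac{1-q}{1-p},\qquad W_{uv}=\frac{A_{uv}-\tau}{p-q}\quad(u\ne v),\qquad W_{vv}=0 .
\]
Up to an additive term that does not depend on $y$,
\begin{equation}\label{eq:lik}
\log P_y(A)=\frac{\theta(p-q)}2\,\ell_W(y),\qquad\text{where }\ \ell_M(y)=\sum_{u,v}M_{uv}\ind\{y_u=y_v\}.
\end{equation}
Write $\|M\|_{\infty\to1}=\max_{a,b\in\{\pm1\}^n}a^TMb$. Alon and Naor \cite{an} give a deterministic polynomial-time algorithm that finds $a,b\in\{\pm1\}^n$ with $a^TMb\ge\gamma\|M\|_{\infty\to1}$, where $\gamma>0$ is an absolute constant.

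\begin{algorithm}[t]
\caption{Hedged Partition}\label{alg:hedge}
\begin{algorithmic}
\STATE {\bf Input:} $A$, $p$, $q$, $\delta$, the list of admissible sizes, and constants $\eta,\Lambda$.
\STATE {\bf 1. Compression.} Run Algorithm~\ref{alg:comp} on $(W,\eta,\Lambda)$ to obtain $D$.
\STATE {\bf 2. Hedging.} Find $z\in\{1,\dots,K\}^V$ that minimizes $\max\{\ell_D(y):y\in\cX,\ \err(z,y)>\delta n\}$, where $\max\emptyset=-\infty$.
\STATE {\bf Output:} $\hat x=z$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Compression}\label{alg:comp}
\begin{algorithmic}
\STATE {\bf Input:} $W,\eta,\Lambda$.
\STATE $D\leftarrow0$ and $T\leftarrow\lceil4\Lambda^2/\eta^2\rceil$
\FOR{$i=1$ {\bf to} $T$}
\STATE Find $a,b\in\{\pm1\}^n$ with $a^T(W-D)b\ge\gamma\|W-D\|_{\infty\to1}$
\STATE If $a^T(W-D)b\le\eta n^2$, leave the loop
\STATE $D\leftarrow D+\frac\eta2ab^T$, with every entry then clipped to $[-\Lambda,\Lambda]$
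\ENDFOR
\STATE {\bf Output:} $D$.
\end{algorithmic}
\end{algorithm}

Our procedure is given in Algorithms~\ref{alg:hedge} and \ref{alg:comp}. It has two steps.

\noindent{\bf 1. Compression.} We replace $W$ by a matrix $D$ with boundedly many constant blocks that gives nearly the same likelihood to every labeling. This step takes the place of the trimming and rank-$K$ approximation in \cite{yp14}. It has to remain accurate on very atypical graphs.

\noindent{\bf 2. Hedging.} For each candidate output, we look at the most likely labeling that would make it fail. We choose the output for which this labeling is least likely. The block structure of $D$ makes the search polynomial.

Call a set $L\subset\cX$ \emph{ambiguous} if for every $z\in\{1,\dots,K\}^V$ there is $x\in L$ with $\err(z,x)>\delta n$. Define
\[
C(L)=\max_{\mu}\sum_{u<v}\varphi\big(\mu\{y:y_u=y_v\}\big),\qquad E_n(\delta)=\min_{L\text{ ambiguous}}C(L),
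\]
where $\mu$ ranges over the probability distributions on $L$. We assume that $\cX$ itself is ambiguous, since otherwise a constant output never fails.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:A}, and fix $K$ and $\delta$.
\begin{itemize}
\item[(i)] Every algorithm, randomized or not, has failure probability at least $\exp(-E_n(\delta)-o(n^2I))$.
\item[(ii)] For every $\epsilon>0$ there are constants $\eta,\Lambda$, depending only on $\epsilon,K,\kappa$, with which Hedged Partition runs in polynomial time and, for large $n$, has failure probability at most $\exp(-E_n(\delta)+\epsilon n^2I)$.
\end{itemize}
\end{theorem}

The degree of the polynomial depends on $\epsilon,K,\kappa$ and is very large, so the algorithm is not a practical one. The number $E_n(\delta)$ also has a meaning for typical events. It is the amount of misspecification of the model that can be tolerated.

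\begin{corollary}\label{cor:miss}
In the setting of Theorem~\ref{thm:general}(ii), let the graph be drawn from any law $Q$ with independent edges whose probabilities lie in $[q,p]$. For large $n$, with probability at least $1-2^{-n}$, we have $\err(\hat x,x)\le\delta n$ simultaneously for all $x\in\cX$ with $\KL(Q\|P_x)\le E_n(\delta)-2\epsilon n^2I$. Conversely, for some such $Q$, no labeling is within $\delta n$ of all $x\in\cX$ with $\KL(Q\|P_x)\le E_n(\delta)$.
\end{corollary}

The next two theorems concern two communities of unknown sizes.

\begin{theorem}\label{thm:small}
Assume \eqref{eq:A}, let $\cX=\{\pm1\}^n$, and fix $\delta\in(0,1/2)$.
\begin{itemize}
\item[(i)] The maximum likelihood estimator, with any rule for ties, has failure probability
\[
\exp\big(-(1+o(1))\,n^2\delta(1-\delta)\varphi(1/2)\big).
\]
\item[(ii)] We have
\[
E_n(\delta)\le(1+o(1))\,n^2\Big(\delta(1-\delta)\varphi(1/2)+\frac{\delta^2}2\varphi^\star\Big),
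\]
with equality if $\delta\le1/(400\kappa)$.
\end{itemize}
\end{theorem}

Let $e_n(\delta)=E_n(\delta)/(n^2I/4)$. On this scale, the exponent of maximum likelihood is $2\delta(1-\delta)$.

\begin{theorem}\label{thm:weak}
Assume \eqref{eq:A} and $p/q\to1$, and let $\cX=\{\pm1\}^n$.
\begin{itemize}
\item[(i)] If $0<\delta\le6/23$, then $e_n(\delta)\to2\delta-\delta^2$.
\item[(ii)] For every $\delta\in(0,1/2)$, with $\omega=1-2\delta$,
\[
\frac{4\delta}3\le\liminf_n e_n(\delta)\le\limsup_n e_n(\delta)\le\frac23\Big(1-\Big\lfloor\frac1\omega\Big\rfloor\omega^3\Big).
\]
Both bounds tend to $2/3$ as $\delta\uparrow1/2$. The upper bound is smaller than $2\delta-\delta^2$ whenever $\delta>2/5$.
\item[(iii)] For every $\delta\in(0,1/2)$, we have $\liminf_n e_n(\delta)>2\delta(1-\delta)$.
\end{itemize}
The bounds in (ii) also hold when $n$ is even and $\cX$ is the set of exact bisections.
\end{theorem}

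Two examples illustrate these results.
\begin{itemize}
\item Logarithmic degrees: let $p=a\log n/n$ and $q=b\log n/n$ with $a>b>0$. Maximum likelihood has exponent $\delta(1-\delta)(\frac{a+b}2-\sqrt{ab})\,n\log n$. For $\delta\le b/(400a)$, the optimal exponent exceeds this by
\[
\frac{\delta^2}2\max_{0\le t\le1}\big(ta+(1-t)b-a^tb^{1-t}\big)\,n\log n
\]
to first order. This is so on both sides of the exact recovery threshold.
\item Weak recovery: let $p/q\to1$ and then $\delta\uparrow1/2$. Imitating an Erd\H{o}s--R\'enyi graph costs $n^2I/4$ in the exponent. Imitating two halves, each with a clear split but with no indication of how to align the splits, costs $n^2I/8$. This defeats maximum likelihood, but not Hedged Partition. Imitating a graph on a circle, with edge probability decreasing from $p$ to $q$ as the distance grows, costs $n^2I/6$ and defeats every algorithm. By Theorem~\ref{thm:weak}, nothing cheaper does.
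\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:general}}

\subsection{Preliminaries}

Let $\kl(r,r')$ be the Kullback--Leibler divergence between Bernoulli laws with means $r$ and $r'$. Define $\pi(t)\in[q,p]$ by $\mathrm{logit}\,\pi(t)=\mathrm{logit}\,q+t\theta$. Direct computation gives
\begin{gather}
t\,\kl(r,p)+(1-t)\,\kl(r,q)=\varphi(t)+\kl(r,\pi(t)),\qquad \kl(r,p)-\kl(r,q)=\theta(\tau-r),\label{eq:kl}\\
\varphi(0)=\varphi(1)=0,\qquad\varphi'(t)=\theta(\tau-\pi(t)),\qquad\varphi''(t)=-\theta^2\pi(t)(1-\pi(t)).\label{eq:der}
\end{gather}
Thus $\varphi$ is concave, which implies $\varphi^\star\le2\varphi(1/2)=I$ and $C(L)\le n^2I/2$. Since $|\varphi''|$ lies between $\theta^2q(1-q)$ and $\theta^2p(1-p)$, we also have
\begin{equation}\label{eq:quad}
\frac qp\le\frac{\varphi(t)}{4t(1-t)\varphi(1/2)}\le\frac pq\quad(0<t<1),\qquad \max\big(\kl(p,q),\kl(q,p)\big)\le4\kappa\,\varphi(1/2).
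\end{equation}
Up to factors depending only on $\kappa$, we have $\theta\asymp(p-q)/p$ and $I\asymp\theta^2p\asymp\theta(p-q)$.

By \eqref{eq:der}, $\tau=\int_0^1\pi(t)\,dt$. The function $\pi$ is convex because $p\le1/2$, and $\pi'\ge\theta q(1-q)$. Hence, for some $c_0=c_0(\kappa)>0$,
\begin{equation}\label{eq:tau}
q+c_0(p-q)\le\pi(1/2)\le\tau\le\frac{p+q}2 .
\end{equation}
In particular, $\varphi$ attains its maximum at a point $t^\star\ge1/2$.

The proof rests on three lemmas.

\begin{lemma}\label{lem:dual}
Let $\mu$ attain the maximum in $C(L)$, and let $t_{uv}=\mu\{y:y_u=y_v\}$. Then
\[
\sum_A\prod_{y\in L}P_y(A)^{\mu(y)}=e^{-C(L)}.
\]
Moreover, the law $Q$ with independent edges of probabilities $\pi(t_{uv})$ satisfies $\KL(Q\|P_x)\le C(L)$ for all $x\in L$.
\end{lemma}

\begin{lemma}\label{lem:change}
Let $Q$ have independent edges with probabilities in $[q,p]$. Let $\mathcal F$ be an event, possibly involving independent auxiliary randomness, with $Q(\mathcal F)\ge(2K)^{-n}$. Then, for every $x$,
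\[
P_x(\mathcal F)\ge\exp\big(-\KL(Q\|P_x)-O(n\sqrt{nI})\big),
\]
where the implied constant depends only on $K$ and $\kappa$.
\end{lemma}

\begin{lemma}\label{lem:comp}
For every $\eta\in(0,1)$ there is $\Lambda=\Lambda(\eta,\kappa)$ such that, for every $x$, the output of Algorithm~\ref{alg:comp} satisfies $\|W-D\|_{\infty\to1}\le\eta n^2/\gamma$ with $P_x$-probability at least $1-4^{nT}e^{-n^2I}$.
\end{lemma}

Note that both $n$ and $n\sqrt{nI}$ are $o(n^2I)$.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:general}:}
(i) Take an ambiguous set $L$ with $C(L)=E_n(\delta)$, and the law $Q$ of Lemma~\ref{lem:dual}. The events $\{\err(\hat x,x)>\delta n\}$, for $x\in L$, cover the sample space. One of them therefore has $Q$-probability at least $K^{-n}$. Lemma~\ref{lem:change}, applied to this event and this $x$, gives the bound.

(ii) \emph{Running time.} Group the vertices according to their coordinates in the vectors $a,b$ found by Algorithm~\ref{alg:comp}. This gives at most $4^T$ cells, and $D$ is constant on each product of two cells. For a pair $(z,y)$, consider the table that counts the vertices having each cell, $z$-label and $y$-label. It determines $\ell_D(y)$, $\err(z,y)$, and whether $y\in\cX$. Given $z$, every table with the right (cell, $z$-label) marginal is realized by some $y$. So the hedging step can be carried out by enumerating at most $(n+1)^{4^TK^2}$ tables.

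\emph{Failure probability.} Choose $\eta$ so that $\theta(p-q)K\eta/\gamma\le\epsilon I/2$, and take $\Lambda$ from Lemma~\ref{lem:comp}. Let $x$ be the true labeling, and put $L_D=\{y\in\cX:\ell_D(y)\ge\ell_D(x)\}$. If the algorithm fails, the minimum in the hedging step is at least $\ell_D(x)$. This means exactly that $L_D$ is ambiguous.

For every $y$ we have $|\ell_W(y)-\ell_D(y)|\le K\|W-D\|_{\infty\to1}$. So, on the event of Lemma~\ref{lem:comp}, \eqref{eq:lik} gives
\begin{equation}\label{eq:all}
\log P_y(A)-\log P_x(A)\ge-\epsilon n^2I/2\qquad\text{for all }y\in L_D .
\end{equation}
Now fix a deterministic ambiguous set $L$, with its maximizing distribution $\mu$. Average \eqref{eq:all} over $\mu$ and apply Markov's inequality. The probability that \eqref{eq:all} holds with $L$ in place of $L_D$ is at most
\[
e^{\epsilon n^2I/2}\sum_A\prod_{y\in L}P_y(A)^{\mu(y)}\le e^{\epsilon n^2I/2-E_n(\delta)} .
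\]
The matrix $D$ is determined by the sequence of sign vectors, so $L_D$ takes at most $(T+1)4^{nT}$ values. The failure probability is thus at most
\[
4^{nT}e^{-n^2I}+(T+1)4^{nT}e^{\epsilon n^2I/2-E_n(\delta)} .
\]
Since $E_n(\delta)\le n^2I/2$ and $T$ is a constant, this proves (ii). \qed

\medskip\noindent{\bf Proof of Corollary~\ref{cor:miss}:}
Let $\KL(Q\|P_x)\le E_n(\delta)-2\epsilon n^2I$. Then $Q\{\err(\hat x,x)>\delta n\}<(2K)^{-n}$, since otherwise Lemma~\ref{lem:change} would contradict Theorem~\ref{thm:general}(ii). A union bound over $x$ gives the first claim. For the converse, use the law $Q$ from the proof of Theorem~\ref{thm:general}(i). \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

The sum over $A$ factorizes over the pairs, and the factor of the pair $uv$ is $e^{-\varphi(t_{uv})}$. This proves the first claim. By \eqref{eq:kl} and \eqref{eq:der},
\[
\kl(\pi(t),p)=\varphi(t)+(1-t)\varphi'(t),\qquad \kl(\pi(t),q)=\varphi(t)-t\varphi'(t).
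\]
Hence
\[
\KL(Q\|P_x)=C(L)+\sum_{u<v}\varphi'(t_{uv})\big(\ind\{x_u=x_v\}-t_{uv}\big).
\]
The last sum is the derivative of the objective in $C(L)$ when $\mu$ moves towards the point mass at $x$. It is nonpositive because $\mu$ is a maximizer. \qed

\subsection{Proof of Lemma~\ref{lem:change}}

Under $Q$, the variable $X=\log(Q(A)/P_x(A))$ has mean $\KL(Q\|P_x)$. It is a sum of independent terms, each with range at most $\theta=O(1)$, and its variance is at most $n^2\theta^2p=O(n^2I)$. Let $h=c_1n\sqrt{nI}$ with $c_1$ a large constant. Bernstein's inequality gives $Q\{X>\KL(Q\|P_x)+h\}\le\frac12(2K)^{-n}$. Therefore
\[
P_x(\mathcal F)=\Ex_Q[e^{-X}\ind_{\mathcal F}]\ge\tfrac12(2K)^{-n}e^{-\KL(Q\|P_x)-h},
\]
which is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

If the loop is left early, the conclusion holds by the choice of $a$ and $b$. Suppose instead that all $T$ updates are made. Let $D_i$ be the matrix before the $i$-th update, and let $Z_i$ be the matrix $ab^T$ used in it. Write $M\cdot M'=\sum_{u,v}M_{uv}M'_{uv}$. Then $(W-D_i)\cdot Z_i>\eta n^2$ for every $i$.

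Put $\bar Z=T^{-1}\sum_iZ_i$ and $D^\star_{uv}=\Lambda\,\mathrm{sign}(\bar Z_{uv})$. Clipping does not increase the distance to $D^\star$, so
\[
\|D_{i+1}-D^\star\|_F^2\le\|D_i-D^\star\|_F^2-\eta\,(D^\star-D_i)\cdot Z_i+\eta^2n^2/4 .
\]
Summing over $i$ gives
\[
\sum_i(D^\star-D_i)\cdot Z_i\le\frac{\Lambda^2n^2}\eta+\frac{\eta Tn^2}4\le\frac{\eta Tn^2}2 .
\]
It follows that $(W-D^\star)\cdot\bar Z\ge\eta n^2/2$. With $z_{uv}=\bar Z_{uv}+\bar Z_{vu}\in[-2,2]$, we obtain
\begin{equation}\label{eq:bad}
\sum_{u<v}\big(W_{uv}z_{uv}-\Lambda|z_{uv}|\big)\ge\eta n^2/2 .
\end{equation}

Now fix $\bar Z$, and let $\lambda=2I/\eta$. For $|z|\le2$, the number $\beta=\lambda z/(p-q)$ is bounded in terms of $\eta$ and $\kappa$. Since $|\Ex W_{uv}|\le1$ and $pI\asymp(p-q)^2$,
\[
\log\Ex\, e^{\lambda zW_{uv}}\le\lambda|z|+p\beta^2e^{|\beta|}\le\Lambda\lambda|z|
\]
for a suitable $\Lambda=\Lambda(\eta,\kappa)$. By independence and Markov's inequality, \eqref{eq:bad} has probability at most $e^{-\lambda\eta n^2/2}=e^{-n^2I}$. There are at most $4^{nT}$ possible matrices $\bar Z$. \qed

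\section{Proof of Theorem~\ref{thm:small}}

\subsection{Preliminaries}

From now on, labels are signs. Let
\[
s=\lfloor\delta n\rfloor,\qquad B=\varphi(1/2),\qquad F(j)=j(n-j)B+\binom j2\varphi^\star .
\]
Since $\varphi^\star\le2B$, we have $F(j+1)-F(j)\le nB$, and so $F(j)\le jnB$. If $\err(x,y)=d$, then $d\le n/2$, and exactly $d(n-d)$ pairs satisfy $x_ux_v\ne y_uy_v$. The next two lemmas hold for large $n$.

\begin{lemma}\label{lem:erase}
For $\delta<1/2$, we have $E_n(\delta)\le F(s+1)+2nB$.
\end{lemma}

\begin{lemma}\label{lem:cover}
For $\delta\le1/(400\kappa)$, we have $E_n(\delta)\ge F(s)$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:small}:}
Part (ii) follows from the two lemmas. We prove (i). If $\err(x,y)=d>\delta n$, then
\[
P_x\{P_y(A)\ge P_x(A)\}\le\sum_A\sqrt{P_x(A)P_y(A)}=e^{-d(n-d)B}\le e^{-\delta(1-\delta)n^2B}.
\]
A union bound over the $2^n$ labelings gives the upper bound on the failure probability.

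For the lower bound, fix $\delta'\in(\delta,1/2)$. Split $V$ into $S_1$ and $S_2$, with $|S_1|=\lfloor\delta'n\rfloor$. Choose $x$ balanced on each part, up to one vertex, and obtain $y$ from $x$ by flipping $S_1$. Let $Q$ agree with $P_x$ inside each part, and give probability $\pi(1/2)$ to the pairs across. By \eqref{eq:kl}, both $\KL(Q\|P_x)$ and $\KL(Q\|P_y)$ equal $|S_1||S_2|B+O(nB)$.

Maximum likelihood maximizes $z^TWz$ over $z\in\{\pm1\}^n$. By Bernstein's inequality and a union bound, with $Q$-probability tending to one,
\[
\max_z|z^T(W-\Ex_QW)z|=O\big(n\sqrt{np}/(p-q)\big)=o(n^2).
\]
Put $a_i=n^{-1}\sum_{v\in S_i}z_vx_v$ and $b_i=n^{-1}\sum_{v\in S_i}z_v$. Then $|a_i|+|b_i|\le(|S_i|+1)/n$. Up to $O(1/n)$, the quantity $2n^{-2}z^T(\Ex_QW)z$ equals
\[
a_1^2+a_2^2+\frac{p+q-2\tau}{p-q}(b_1^2+b_2^2)-\frac{4(\tau-\pi(1/2))}{p-q}\,b_1b_2 .
\]
By \eqref{eq:tau}, this is at most $\sum_{i=1}^2\big(a_i^2+(1-2c_0)b_i^2\big)$. Comparison with $z=x$ shows that every maximizer has $b_i=o(1)$ and $|a_i|=|S_i|/n-o(1)$ for $i=1,2$. So every maximizer is within $o(n)$ of $\pm x$ or of $\pm y$.

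Consequently, for one of the two labelings $x$ and $y$, the estimator makes more than $\delta n$ errors with $Q$-probability at least $1/3$. Apply Lemma~\ref{lem:change}, and let $\delta'\downarrow\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:erase}}

Fix a set $S$ of $s+1\le n/2$ vertices, and a labeling $c$ of $V\setminus S$ that is balanced up to one vertex. Let $L$ consist of all extensions of $c$ to $V$.

Given $z$, choose its global sign so that it disagrees with $c$ on at most half of $V\setminus S$. Start from the extension that equals $z$ on $S$, and flip the vertices of $S$ one at a time. The Hamming distance to $z$ starts at a value at most $n/2$ and increases by one, $s+1$ times. It therefore takes a value in $[s+1,n/2]$. So $L$ is ambiguous.

Consider any distribution on $L$. The pairs outside $S$ contribute zero to the objective, and each pair inside $S$ contributes at most $\varphi^\star$. Since $\varphi(t)+\varphi(1-t)\le2B$, the pairs between a vertex of $S$ and $V\setminus S$ contribute at most $(n-|S|)B+2B$. Hence $C(L)\le F(s+1)+2nB$. \qed

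\subsection{Proof of Lemma~\ref{lem:cover}}

Let $L$ be nonempty with $C(L)<F(s)$. We construct a labeling $z$ within $s$ of every member of $L$. On the most doubtful vertices, $z$ will be the opposite of the \emph{least} plausible labeling.

Let $r_{uv}$ be the edge probabilities of the law $Q$ in Lemma~\ref{lem:dual}. Put $k_{uv}(+1)=\kl(r_{uv},p)$ and $k_{uv}(-1)=\kl(r_{uv},q)$. Then
\[
\Phi(x):=\sum_{u<v}k_{uv}(x_ux_v)<F(s)\le snB\qquad\text{for all }x\in L .
\]
With $M=4\kappa B$, \eqref{eq:kl} and \eqref{eq:quad} give
\begin{equation}\label{eq:k}
0\le k_{uv}(\pm1)\le M,\qquad t\,k_{uv}(+1)+(1-t)\,k_{uv}(-1)\ge\varphi(t).
\end{equation}
Fix $c\in L$. If $x\in L$ and $d=\err(x,c)$, then $2Bd(n-d)\le\Phi(x)+\Phi(c)<2snB$, so $d\le2s$. Changing global signs, we may assume that every $x\in L$ differs from $c$ on at most $2s$ vertices.

\medskip\noindent{\bf Construction of $z$:}
Let $\psi_v(a)=\sum_{u\ne v}k_{uv}(ac_u)$. Let $b_v\in\{\pm1\}$ minimize $\psi_v$, and put $\Delta_v=\psi_v(-b_v)-\psi_v(b_v)$. By \eqref{eq:k},
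\begin{equation}\label{eq:psi}
\psi_v(-b_v)\ge(n-1)B+\Delta_v/2 .
\end{equation}
Since $\sum_v\psi_v(c_v)=2\Phi(c)<2snB$, the labelings $b$ and $c$ differ on at most $3s$ vertices.

Among the vertices with $\Delta_v\le nB$, let $S$ consist of the $s$ with the smallest values, or of all of them if there are fewer than $s$. There is then $\Delta\in[0,nB]$ such that $\Delta_v\le\Delta$ on $S$, $\Delta_v\ge\Delta$ outside $S$, and $\Delta=nB$ if $|S|<s$.

Let $\Phi_S$ be the part of $\Phi$ that comes from the pairs meeting $S$. Consider a random labeling $y$ that equals $b$ outside $S$ and has $y_v=\zeta_0\zeta_v$ on $S$. Here the signs $\zeta$ are independent, $\Ex\zeta_0=0$, and $\Ex\zeta_v=\sqrt{2t^\star-1}$. Two vertices of $S$ agree with probability $t^\star$. A vertex of $S$ and a vertex outside agree with probability $1/2$. By \eqref{eq:k}, $\Ex\,\Phi_S(y)\ge F(|S|)$. Fix an outcome $y$ with $\Phi_S(y)\ge F(|S|)$. Define $z=-y$ on $S$ and $z=b$ elsewhere.

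\medskip\noindent{\bf Verification:}
Suppose that $x\in L$ differs from $z$ on more than $s$ vertices. Let
\[
J=\{v\notin S:x_v\ne b_v\},\qquad J'=\{v\in S:x_v\ne y_v\}.
\]
The assumption reads $|J|-|J'|>s-|S|$. The set $U=S\cup\{b\ne c\}\cup\{x\ne c\}$ has at most $6s$ elements and contains $J\cup J'$. Outside $U$ we have $x=y=c$.

The pairs between $J$ and $V\setminus U$ do not meet $S$. By \eqref{eq:psi},
\[
\Phi(x)-\Phi_S(x)\ge|J|\big((n-1)B+\Delta/2-6sM\big).
\]
A term of $\Phi_S$ can differ between $x$ and $y$ in only two cases. The first is a pair joining $J'$ to $V\setminus U$. Together, these pairs contribute at least $-|J'|(\Delta+6sM)$ to $\Phi_S(x)-\Phi_S(y)$. The second is a pair inside $U$ that meets $J\cup J'$. These contribute at least $-6sM(|J|+|J'|)$.

For large $n$ we have $24sM+B\le nB/4$. Using also $|J'|\le|J|$ and $\Delta\le nB$, we get
\[
\Phi(x)\ge F(|S|)+|J|\Big(\frac{3nB}4+\frac\Delta2\Big)-|J'|\Delta\ge F(|S|)+(|J|-|J'|)\Big(\frac{3nB}4+\frac\Delta2\Big).
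\]
If $|S|=s$, this is at least $F(s)$. If $|S|<s$, then $\Delta=nB$, and it is at least $F(|S|)+(s-|S|)nB\ge F(s)$. Both cases contradict $\Phi(x)<F(s)$. So $L$ is not ambiguous. \qed

\section{Proof of Theorem~\ref{thm:weak}}

\subsection{Preliminaries}

In this section, inner products and norms are normalized:
\[
\ip xy=\frac1n\sum_vx_vy_v,\qquad\|x\|^2=\ip xx,\qquad\|x\|_1=\frac1n\sum_v|x_v| .
\]
Thus $\err(z,x)>\delta n$ if and only if $|\ip zx|<\omega=1-2\delta$. Define
\[
f(L)=\min_\mu\Ex\ip y{y'}^2,
\]
where $y,y'$ are independent with law $\mu$ on $L$. Let $Y_{uv}=\Ex y_uy_v$ and $t_{uv}=\mu\{y:y_u=y_v\}$. Then $4t_{uv}(1-t_{uv})=1-Y_{uv}^2$, and $n^{-2}\sum_{u,v}Y_{uv}^2=\Ex\ip y{y'}^2$. When $p/q\to1$, \eqref{eq:quad} therefore gives
\begin{equation}\label{eq:ef}
e_n(\delta)=1-\max_{L\text{ ambiguous}}f(L)+o(1).
\end{equation}

We need to show that if $f(L)$ is large, then one labeling is correlated with all of $L$. The next two lemmas give fractional versions of this statement. In both, $y$ is a random vector in $[-1,1]^n$ with finitely many values, $y'$ is an independent copy, and $r>0$ satisfies $\Ex\ip y{y'}^2\ge r^2$. We call $\xi\in[-1,1]^n$ \emph{admissible} if $\Ex\ip\xi y^2\ge r^2$.

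\begin{lemma}\label{lem:bang}
If $r^2>1/3$, there is $g\in[-1,1]^n$, in the span of the values of $y$, such that every admissible $\xi$ satisfies
\[
\max\big(\|g+\xi\|_1,\|g-\xi\|_1\big)\ge1+\frac{3r^2-1}2 .
\]
\end{lemma}

\begin{lemma}\label{lem:eig}
If $r\ge17/23$, there is $g\in[-1,1]^n$, in the span of the values of $y$, such that every admissible $\xi$ satisfies
\[
\max\big(\|g+\xi\|_1,\|g-\xi\|_1\big)\ge2r .
\]
\end{lemma}

The last lemma provides the topological obstruction.

\begin{lemma}\label{lem:loop}
Fix $\omega'\in(0,\omega)$. For large $n$ there is an ambiguous set $L$ with
\[
f(L)\ge\frac13+\frac23\Big\lfloor\frac1\omega\Big\rfloor\omega'^{\,3}-o(1).
\]
When $n$ is even, $L$ can be taken to consist of exact bisections.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:weak}:}
Let $L$ be ambiguous, let $\mu$ attain $f=f(L)$, and let $Y=\Ex\,yy^T$. Moving $\mu$ towards a point mass cannot decrease the objective, so
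\begin{equation}\label{eq:opt}
\Ex\ip xy^2\ge f\qquad\text{for all }x\in L .
\end{equation}

\emph{Reduction to cells.} Give matrices the norm $\|M\|^2=n^{-2}\sum_{u,v}M_{uv}^2$, and let $k=\lfloor\frac12\log_2n\rfloor$. For independent samples $y^1,\dots,y^k$ from $\mu$, we have $\Ex\|Y-k^{-1}\sum_iy^i(y^i)^T\|^2\le1/k$. Fix samples for which the squared distance is at most $1/k$. Their sign patterns split $V$ into at most $\sqrt n$ cells. Let $\Pi$ be the operator that averages a vector over each cell.

The matrix $Y'=\Ex(\Pi y)(\Pi y)^T$ is the orthogonal projection of $Y$ onto the matrices that are constant on products of cells. Hence $\|Y-Y'\|^2\le1/k$. With \eqref{eq:opt}, this gives
\[
\Ex\ip{\Pi y}{\Pi y'}^2=\|Y'\|^2\ge f-\frac1k,\qquad \Ex\ip{\Pi x}{\Pi y}^2\ge f-\frac1{\sqrt k}\quad(x\in L).
\]
Put $r^2=f-k^{-1/2}$; we may assume that this is positive. Then $\Pi x$ is admissible for the random vector $\Pi y$, for every $x\in L$.

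\emph{Rounding.} Suppose that one of Lemmas~\ref{lem:bang} and \ref{lem:eig} applies. The vector $g$ that it provides is constant on cells. Choose $z\in\{\pm1\}^n$ whose sum on each cell is within $1$ of the sum of $g$. Then $\|\Pi z-g\|_1\le n^{-1/2}$. For signs we have $z_vx_v=|z_v+x_v|-1$, so
\[
\pm\ip zx=\|z\pm x\|_1-1\ge\|\Pi z\pm\Pi x\|_1-1\ge\|g\pm\Pi x\|_1-1-n^{-1/2}.
\]
Since $L$ is ambiguous, some $x\in L$ has $|\ip zx|<1-2\delta$.

\emph{Conclusion.} By Lemma~\ref{lem:bang}, either $r^2\le1/3$ or $(3r^2-1)/2\le1-2\delta+o(1)$. In both cases
\[
f\le1-\frac{4\delta}3+o(1).
\]
By Lemma~\ref{lem:eig}, either $r<17/23$ or $r\le1-\delta+o(1)$. For $\delta\le6/23$, both cases give
\[
f\le(1-\delta)^2+o(1).
\]
The error terms do not depend on $L$. By \eqref{eq:ef}, the lower bounds in (i) and (ii) follow. They remain valid for any smaller set $\cX$.

The upper bound in (i) is Theorem~\ref{thm:small}(ii), because $\varphi^\star/\varphi(1/2)\to1$ by \eqref{eq:quad}. The upper bound in (ii), including the case of bisections, follows from Lemma~\ref{lem:loop} by letting $\omega'\uparrow\omega$. If $\delta>2/5$, then $\omega<1/5$ and $\lfloor1/\omega\rfloor\ge5$, while
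\[
(2\delta-\delta^2)-\frac23(1-5\omega^3)=\frac{(1-5\omega)(1-\omega-8\omega^2)}{12}>0 .
\]

Part (iii) follows from (i) when $\delta\le6/23$, and from (ii) when $\delta>1/3$. In between, the monotonicity of $e_n$ in $\delta$ gives $\liminf_ne_n(\delta)\ge240/529>4/9\ge2\delta(1-\delta)$. \qed

\subsection{Proof of Lemma~\ref{lem:bang}}

The hypotheses are unchanged if each outcome of $y$ is multiplied by a sign. Choose these signs so as to maximize $\|\Ex y\|$, and let $g=\Ex y$. By convexity of the norm, $\|\Ex[hy]\|\le\|g\|$ for every function $h$ of the outcome with values in $[-1,1]$. Taking $h=y_v$ gives, for every vertex $v$,
\begin{equation}\label{eq:bang}
\Ex\big[(1-y_vy'_v)\ip y{y'}\big]=\|g\|^2-\|\Ex[y_vy]\|^2\ge0 .
\end{equation}

Let $\xi$ be admissible. Replacing $\xi$ by $-\xi$ if needed, assume that $a=\ip g\xi\ge0$. Put $\rho=\|\xi\|_1\in(0,1]$, and
\[
d_1=\frac1n\sum_v|\xi_v|(1-y_vy'_v),\qquad d_2=\frac1n\sum_v(1-|\xi_v|)(1-y_vy'_v).
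\]
Let $\sigma=\Ex d_2=n^{-1}\sum_v(1-|\xi_v|)(1-g_v^2)$.

On $[-1,1]^2$ we have $|y_v-y'_v|\le1-y_vy'_v$. Therefore
\[
2r^2-2a^2\le\Ex\ip\xi{y-y'}^2\le\Ex d_1^2 .
\]
Next, $d_1+\ip y{y'}=1-d_2$, and $\Ex[d_1\ip y{y'}]\ge0$ by \eqref{eq:bang}. Squaring and taking expectations, we get
\[
\Ex d_1^2+r^2\le\Ex(1-d_2)^2=1-\Ex[d_2(2-d_2)]\le1-2\rho\sigma,
\]
where the last step uses $0\le d_2\le2(1-\rho)$. The two displays together give
\begin{equation}\label{eq:key}
\frac{3r^2-1}2\le a^2-\rho\sigma .
\end{equation}

It remains to bound the right side by $\|g+\xi\|_1-1$. We claim that, for $m,t\in[-1,1]$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:point}
\lambda(2-\lambda)\big(|m+t|-1\big)+\lambda^2|t|-2\lambda mt+(1-|t|)(1-m^2)\ge0 .
\end{equation}
By symmetry, assume that $t\ge0$. The left side is concave in $m$ on each of the intervals $[-1,-t]$ and $[-t,1]$. Its values at $m=-1$, $m=-t$ and $m=1$ are
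\[
2\lambda^2t,\qquad(1+t)(1-t-\lambda)^2,\qquad0 .
\]
This proves \eqref{eq:point}. Apply it with $(m,t)=(g_v,\xi_v)$ and $\lambda=a/\rho\in[0,1]$. Averaging over $v$ and multiplying by $\rho$, we obtain
\[
a^2-\rho\sigma\le\rho\,\lambda(2-\lambda)\big(\|g+\xi\|_1-1\big).
\]
The left side is positive by \eqref{eq:key}, and $0\le\rho\lambda(2-\lambda)\le1$. Hence $\|g+\xi\|_1-1\ge a^2-\rho\sigma\ge(3r^2-1)/2$. \qed

\subsection{Proof of Lemma~\ref{lem:eig}}

The operator $\xi\mapsto\Ex[\ip\xi y\,y]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, with
\[
\sum_i\lambda_i=\Ex\|y\|^2\le1,\qquad\sum_i\lambda_i^2=\Ex\ip y{y'}^2\ge r^2 .
\]
Let $u$ be a unit eigenvector for $\lambda_1$, and let $g=\sqrt{\lambda_1}\,u$. By the Cauchy--Schwarz inequality, $\lambda_1|u_v|=|\Ex[\ip uy\,y_v]|\le\sqrt{\lambda_1}$. So $g\in[-1,1]^n$.

Define $\nu\in[0,1/2)$ by $\nu^2+(1-\nu)^2=r^2$. The hypothesis $r\ge17/23$ means that $\nu\le8/23$. Since $\lambda_2\le1/2$ and $r^2\le\lambda_2^2+(1-\lambda_2)^2$, we have $\lambda_2\le\nu$.

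Let $\xi$ be admissible, with its sign chosen so that $a=\ip u\xi\ge0$. Put $b^2=\|\xi\|^2-a^2$ and $w=\sqrt{\lambda_1}\,a$. Then
\begin{equation}\label{eq:adm}
r^2\le w^2+\lambda_2b^2\le(1-\lambda_2)(1-b^2)+\lambda_2b^2 .
\end{equation}
As $1-r^2=2\nu(1-\nu)$, this implies $(1-2\lambda_2)b^2\le2\nu(1-\nu)-\lambda_2$. Multiplying by $\lambda_2$ gives
\[
(1-2\lambda_2)\,\lambda_2b^2\le(1-2\lambda_2)\,\nu^2-(\nu-\lambda_2)^2 .
\]
Thus $\lambda_2b^2\le\nu^2$. By \eqref{eq:adm}, $w\ge1-\nu\ge15/23$, and so $r+w\ge32/23\ge4\lambda_2$.

If $w<r$, then \eqref{eq:adm} forces $\lambda_2>0$ and $b^2\ge(r-w)(r+w)/\lambda_2\ge4(r-w)$. Hence $4w+b^2\ge4r$, an inequality that is trivial when $w\ge r$. Finally, the entries of $g+\xi$ lie in $[-2,2]$, so
\[
2\|g+\xi\|_1\ge\|g+\xi\|^2=(\sqrt{\lambda_1}+a)^2+b^2\ge4w+b^2\ge4r,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:loop}}

Choose $0=j_0<j_1<\dots<j_k=n$ so that all the gaps equal $2\lfloor\omega'n/2\rfloor$, except for the last, which may be shorter. At least $\lfloor1/\omega\rfloor$ gaps have full length. Let $x^0$ be the alternating labeling, $x^0_v=(-1)^v$. Obtain $x^i$ from $x^0$ by flipping the first $j_i$ vertices, and let $L=\{x^0,\dots,x^{k-1}\}$. These labelings are bisections when $n$ is even.

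Since $x^k=-x^0$, for any $z$ the sequence $\ip z{x^i}$ goes from some value to its negative. Its steps are at most $2\omega'$. One of its terms therefore has absolute value at most $\omega'<\omega$. So $L$ is ambiguous.

With $t_i=j_i/n$, we have $\ip{x^i}{x^l}=1-2|t_i-t_l|$. Let $U$ be uniform on $[0,1]$. Direct integration gives, for $t,t'\in[0,1]$,
\[
(1-2|t-t'|)^2=\frac13+8\,\mathrm{Cov}\big(\ind\{t\le U\}-U,\ \ind\{t'\le U\}-U\big).
\]
Given a distribution $\mu$ on $L$, let $G(u)=\sum_i\mu(x^i)\ind\{t_i\le u\}-u$. Averaging the last identity yields
\[
\Ex\ip y{y'}^2=\frac13+8\,\mathrm{Var}\,G(U).
\]
On a gap $(t_i,t_{i+1})$ of length $h$, the function $G$ is affine with slope $-1$. This gap contributes at least $h^3/12$ to the variance, whatever the mean of $G$. Summing over the gaps of full length proves the lemma. \qed

\end{document}
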